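\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ACT}{\mathrm{ACT}}
\newcommand{\gw}{\gamma_{\mathbf w}}

\title{A short proof of strongly adaptive dynamic regret for OCELAD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A drifting distance metric can be tracked by averaging online learners that work at different time scales. Greenewald, Kelley and Hero proposed such a method, OCELAD, and stated a bound on its dynamic regret on every interval. Here we prove the bound, with both constants halved, from one conserved sum and the estimate $\sum_{i\le n}i^{-1/2}\le2\sqrt n$. The usual geometric covering lemma is not needed. The statement itself requires a correction. OCELAD rescales each round's losses, and we show that the bound is true for the rescaled losses but false for the original ones. It holds for the original losses when the rescaling is constant. After a small change to the update it also holds for unbounded losses of unknown scale, with a scale factor that no deterministic online rule can omit.
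\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{lustering} and nearest neighbor methods need a distance that suits the task, and when the task changes the distance must be relearned. An online learner can follow such changes, but its best learning rate depends on an unknown rate of drift. One remedy is to run learners at many time scales and average them according to their recent performance.

The OCELAD algorithm of Greenewald, Kelley and Hero \cite{gkh} is such an average. Their main result \cite[Theorem 1]{gkh} assumes that the learner on each dyadic interval $J$ has dynamic regret at most $C(1+\gw(J))\sqrt{|J|}$, where $\gw$ is the path length of the comparator. It asserts that on every interval $I=[q,s]$ the average has dynamic regret at most
\begin{equation}\label{eq:claim}
8C(1+\gw(I))\sqrt{|I|}+40\log(s+1)\sqrt{|I|}.
\end{equation}

This paper gives a short proof of this bound. One point must be settled first. OCELAD divides the losses by a different number in each round. With that update, and with regret measured in the original losses, \emph{the assertion is false}, even for linear losses with values in $[0,1]$ (Proposition~\ref{prop:false}). We therefore prove it in each of the following forms, for all convex losses, ensembles, comparators and intervals.
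\begin{itemize}
\item For the update exactly as published, with regret measured in the rescaled losses, the bound holds with constants $4$ and $20$ (Theorem~\ref{thm:main}).
\item For the original losses, with a known bound $k$ as the divisor, it holds with constants $4$ and $20k$ (a special case of Theorem~\ref{thm:main}).
\item For the original losses, with no bound known or assumed, a slightly modified update gives $4$ and $28\rho_s$, where $\rho_s$ is the scale observed up to time $s$ (Theorem~\ref{thm:free}).
\end{itemize}
For losses in $[0,1]$, each of the last two forms implies \eqref{eq:claim} as written. For larger losses a scale factor is unavoidable (Proposition~\ref{prop:scale}).

\subsection{Related Work}

The theorem is stated without proof in \cite{gkh}. The journal version \cite{gkoh} gives an argument that uses the pseudo-weights of Daniely, Gonen and Shalev-Shwartz \cite{dgs} and assumes that the estimated regrets are bounded. Our counterexample satisfies this assumption.

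The analysis of Strongly Adaptive Online Learning in \cite{dgs} is the closest earlier work, and the simplest complete argument we know for this kind of update. It introduces pseudo-weights, bounds the growth of their total, and deduces a regret bound on dyadic intervals. A covering lemma \cite[Lemma 5]{dgs} then splits an arbitrary interval into two chains of geometrically decreasing lengths, and the regret is summed along each chain. The coin betting method of \cite{jun} and its textbook treatment \cite{orabona} improve $\log s$ to $\sqrt{\log s}$, using a more elaborate potential and the same covering. Dyadic covers are also used in \cite{pp}, with the constant $2+\sqrt2$, and in recent work such as \cite{aggarwal}. Other algorithms attain a better dependence on the path length \cite{zly,cutkosky} or adapt to an unknown Lipschitz constant \cite{xie}.

Our proof removes the growth estimate, the covering lemma and the summation along chains. Its first step is the multiplicative weights argument of \cite{bm,dgs}, with the inequality of \cite{cms}, put in the conserved form used for sleeping experts in \cite{gsv}. We claim no new idea in that step. Its second step sums over rounds instead of pieces. It uses only that a maximal dyadic piece is long when it is far from the boundary, which is the principle of the Whitney decomposition \cite[Ch.~VI]{stein}. We have not seen this count used in regret analysis. The modification in Theorem~\ref{thm:free} combines two familiar devices, fixed share \cite{hw} and a running maximum of the scale (see, e.g., \cite{hints}).

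Section~\ref{sec:problem} describes the learning problem and the ensemble, and Section~\ref{sec:alg} recalls OCELAD. The regret bounds are proved in Section~\ref{sec:bounds}. Section~\ref{sec:neg} shows that the corrections are needed, and Section~\ref{sec:conc} concludes.

\section{Nonstationary Learning with a Dyadic Ensemble}\label{sec:problem}

In rounds $t=1,\dots,T$ a learner picks a point of a convex set $\Theta$ in a normed space and incurs a convex loss $\ell_t:\Theta\to\mathbb R$. Our bounds hold for each individual loss sequence, so the losses may be random or adversarial. Intervals are intervals of integers, and logarithms are natural.

In metric learning, $\theta=(\mathbf M,\mu)$ consists of a positive semidefinite matrix and a threshold. Round $t$ supplies two points with difference $\mathbf u_t$ and a similarity label $y_t=\pm1$. The loss is $\ell_t=h_t+g$, where $h_t$ is a convex function of the margin $y_t(\mu-\mathbf u_t^T\mathbf M\mathbf u_t)$ and $g$ is a convex regularizer.

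The ensemble has one learner for each interval in
\[
\mathcal I=\bigl\{[i2^j,(i+1)2^j-1]: i\ge1,\ j\ge0\bigr\}.
\]
The base length is one, as in the experiments of \cite{gkh}, so that every round has a learner. Any two members of $\mathcal I$ are nested or disjoint. The learner on $J$ outputs $\theta_t(J)\in\Theta$ for $t\in J$, and we write $\ACT(t)=\{J\in\mathcal I:t\in J\}$.

\section{OCELAD}\label{sec:alg}

Each $J\in\mathcal I$ has a rate $\eta_J=\min\{1/2,|J|^{-1/2}\}$ and an initial weight $w_1(J)=\eta_J$. In round $t$, let $p_t$ be the probability vector on $\ACT(t)$ proportional to $w_t$. The output and the estimated regrets of the active learners are
\begin{align}
\hat\theta_t&=\sum_{J\in\ACT(t)}p_t(J)\,\theta_t(J),\nonumber\\
r_t(J)&=\sum_{J'\in\ACT(t)}p_t(J')\,\ell_t(\theta_t(J'))-\ell_t(\theta_t(J)).\label{eq:r}
\end{align}
Put $r_t(J)=0$ for $t\notin J$, and let $m_t=\max_J|r_t(J)|$. Given a positive divisor $\rho_t\ge m_t$, the weights are updated by
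\begin{equation}\label{eq:update}
w_{t+1}(J)=w_t(J)\bigl(1+\eta_J\tilde r_t(J)\bigr),\quad
\tilde r_t(J)=\frac{r_t(J)}{\rho_t}.
\end{equation}
They stay positive, since $|\eta_J\tilde r_t(J)|\le1/2$. A weight changes only while its learner is active, so assigning all the initial weights at time $1$ is only bookkeeping.

The algorithm published in \cite{gkh} is the choice $\rho_t=m_t$. If $m_t=0$, no weight changes and we take $\rho_t=1$.

\section{Strongly Adaptive Dynamic Regret}\label{sec:bounds}

Fix a comparator $\mathbf w=(\theta_1,\dots,\theta_T)$ in $\Theta$. For $I=[q,s]$, its path length and the dynamic regret in a loss sequence $f=(f_t)$ are
\begin{align*}
\gw(I)&=\sum_{q\le t<s}\|\theta_{t+1}-\theta_t\|,\\
R^f(I)&=\sum_{t\in I}\bigl(f_t(\hat\theta_t)-f_t(\theta_t)\bigr).
\end{align*}
The hypothesis on the ensemble is that, for some $C>0$ and all $J\in\mathcal I$ contained in $[1,T]$,
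\begin{equation}\label{eq:hyp}
\sum_{t\in J}\bigl(f_t(\theta_t(J))-f_t(\theta_t)\bigr)\le C(1+\gw(J))\sqrt{|J|}.
\end{equation}
We use one elementary inequality:
\begin{equation}\label{eq:log}
\log(1+u)\ge u-u^2\qquad(u\ge-1/2).
\end{equation}
It holds because the difference of the two sides vanishes at $0$, and its derivative $u(1+2u)/(1+u)$ has the sign of $u$.

\begin{theorem}[OCELAD Dynamic Regret]\label{thm:main}
Run \eqref{eq:update} with any positive divisors $\rho_t\ge m_t$, and let $f_t=\ell_t/\rho_t$. If \eqref{eq:hyp} holds, then on every interval $I=[q,s]\subseteq[1,T]$,
\[
R^f(I)\le4C(1+\gw(I))\sqrt{|I|}+20\log(s+1)\sqrt{|I|}.
\]
\end{theorem}

\begin{proof}
Put $K=C(1+\gw(I))+5\log(s+1)$.

\emph{Step 1: a conserved sum.} By \eqref{eq:r}, $\sum_Jw_t(J)\tilde r_t(J)=0$. Hence the sum of $w_t(J)/\eta_J$ over all $J\in\mathcal I$ that start by time $s$ is unchanged by rounds $1,\dots,s$. Its initial value is the number of these intervals, $\sum_{j\ge0}\lfloor s/2^j\rfloor\le2s$. So for $J\in\mathcal I$ inside $I$, by \eqref{eq:log} and $\eta_J^2|J|\le1$,
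\[
\log(2s)\ge\log\prod_{t\in J}\bigl(1+\eta_J\tilde r_t(J)\bigr)\ge\eta_J\sum_{t\in J}\tilde r_t(J)-1.
\]
Since $1/\eta_J\le2\sqrt{|J|}$ and $2es\le4\sqrt2\,s\le(s+1)^{5/2}$, we get $\sum_{t\in J}\tilde r_t(J)\le5\log(s+1)\sqrt{|J|}$. By convexity, $f_t(\hat\theta_t)-f_t(\theta_t(J))\le\tilde r_t(J)$. Adding \eqref{eq:hyp} gives
\begin{equation}\label{eq:dyadic}
R^f(J)\le K\sqrt{|J|}.
\end{equation}

\emph{Step 2: a sum over rounds.} For $t\in I$, let $J_t$ be the longest member of $\ACT(t)$ inside $I$. The distinct $J_t$ partition $I$. List the rounds of $I$ from the outside in: $q,\,s,\,q+1,\,s-1,\dots$. If $t$ is the $i$th round listed, its distance from the complement of $I$ is at least $i/2$. The dyadic block of length $2|J_t|$ containing $t$ meets that complement, either by maximality or because it contains $0$. Thus $|J_t|\ge i/4$, and \eqref{eq:dyadic} yields
\[
R^f(I)=\sum_{t\in I}\frac{R^f(J_t)}{|J_t|}\le\sum_{i=1}^{|I|}\frac{2K}{\sqrt i}\le4K\sqrt{|I|}.\qedhere
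\]
\end{proof}

The choice $\rho_t=m_t$ gives the bound for the published algorithm. If a bound $m_t\le k$ is known, for instance because the losses lie in $[0,k]$, we may take $\rho_t=k$ instead. Hypothesis \eqref{eq:hyp} for $\ell$ is then the same hypothesis for $\ell/k$ with constant $C/k$, and so
\begin{equation}\label{eq:known}
R^\ell(I)\le\bigl(4C(1+\gw(I))+20k\log(s+1)\bigr)\sqrt{|I|}.
\end{equation}

OCELAD was also meant to work without such a bound. To achieve this in the original losses, we divide by the running maximum and keep the weights from becoming small.

\begin{theorem}[Losses of Unknown Scale]\label{thm:free}
Let $\rho_t=\max_{u\le t}m_u$, reading $0/0$ as $0$. For $J\in\ACT(t)$, replace \eqref{eq:update} by
\begin{equation}\label{eq:share}
w_{t+1}(J)=w_t(J)\bigl(1+\eta_J\tilde r_t(J)\bigr)+\eta_J.
\end{equation}
If \eqref{eq:hyp} holds for $f=\ell$, then on every $I=[q,s]\subseteq[1,T]$,
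\begin{equation}\label{eq:free}
R^\ell(I)\le\bigl(4C(1+\gw(I))+28\rho_s\log(s+1)\bigr)\sqrt{|I|}.
\end{equation}
\end{theorem}

\begin{proof}
The sum in Step 1 now grows by $|\ACT(t)|\le s$ in each round $t\le s$, so it stays below $(s+1)^2$. Fix $J\in\mathcal I$ inside $I$ and put $L_t=\log(w_t(J)/\eta_J)$. Then $0\le L_t\le2\log(s+1)$ for $t\le s+1$. For $t\in J$, \eqref{eq:log} gives $\eta_J\tilde r_t(J)\le\eta_J^2+L_{t+1}-L_t$. Multiply by $\rho_t$ and use $\rho_{t-1}\le\rho_t\le\rho_s$, with $\rho_0=0$:
\[
\eta_Jr_t(J)\le\rho_s\eta_J^2+\rho_tL_{t+1}-\rho_{t-1}L_t.
\]
The last two terms telescope. Since $2\le3\log(s+1)$,
\begin{align*}
\sum_{t\in J}r_t(J)&\le2\rho_s\bigl(1+2\log(s+1)\bigr)\sqrt{|J|}\\
&\le7\rho_s\log(s+1)\sqrt{|J|}.
\end{align*}
Convexity and \eqref{eq:hyp} now give \eqref{eq:dyadic} for $f=\ell$, with $K=C(1+\gw(I))+7\rho_s\log(s+1)$. Step 2 applies unchanged.
\end{proof}

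The application to metric learning \cite[Theorem 2]{gkh} only requires checking \eqref{eq:hyp}. We include this standard computation (compare \cite{hall}) for completeness. Let $\Theta$ be compact, let $0\le g\le H$, and let $h_t$ have subgradients $h_t'$ of dual norm at most $G$. Let $B$ be a Bregman divergence on $\Theta$ such that $\frac\sigma2\|\theta-\xi\|^2\le B(\theta,\xi)\le D$ and each $B(\cdot,\xi)$ is $\Lambda$-Lipschitz. In the RICE ensemble of \cite{gkh}, the outputs $\xi_t=\theta_t(J)$ follow composite objective mirror descent with step $\alpha=\eta_0/\sqrt{|J|}$:
\[
\xi_{t+1}=\arg\min_{\xi\in\Theta}\ B(\xi,\xi_t)+\alpha\langle h_t'(\xi_t),\xi\rangle+\alpha g(\xi).
\]

\begin{corollary}[Metric Learning]\label{cor:ml}
From any initial points in $\Theta$, these learners satisfy \eqref{eq:hyp} for $f=\ell$ and every comparator, with
\[
C=\max\Bigl\{H+\frac D{\eta_0}+\frac{\eta_0G^2}{2\sigma},\ \frac\Lambda{\eta_0}\Bigr\}.
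\]
Their average therefore satisfies \eqref{eq:known} under a constant divisor $k\ge\max_tm_t$, and \eqref{eq:free} under the update \eqref{eq:share}.
\end{corollary}

\begin{proof}
The one-step inequality of mirror descent \cite[Lemma 1]{comid} states that, for every $\theta\in\Theta$,
\begin{multline*}
h_t(\xi_t)+g(\xi_{t+1})-h_t(\theta)-g(\theta)\\
\le\frac{B(\theta,\xi_t)-B(\theta,\xi_{t+1})}{\alpha}+\frac{\alpha G^2}{2\sigma}.
\end{multline*}
Take $\theta=\theta_t$ and sum over $t\in J$. The divergences add up to at most $D+\Lambda\gw(J)$, and replacing $g(\xi_{t+1})$ by $g(\xi_t)$ costs at most $H$ in total. Substituting $\alpha$ gives \eqref{eq:hyp}.
\end{proof}

\section{Negative Results}\label{sec:neg}

The following two examples explain why the statement in \cite{gkh} had to be corrected. They are not used in the proofs above.

\subsection{Rescaling in Each Round}

Dividing by $m_t$ gives a round with tiny losses as much influence as a round with large ones. Rounds that cost almost nothing can then keep the weight on a poor learner.

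\begin{proposition}\label{prop:false}
Let $\Theta=[0,1]$ and let $T$ be a multiple of $8$. There are linear losses with values in $[0,1]$, and an ensemble satisfying \eqref{eq:hyp} with $f=\ell$ and $C=1$ for every comparator, for which the published algorithm has $R^\ell([1,T])\ge T/48-1$ against the constant comparator $0$. This exceeds \eqref{eq:claim} for large $T$.
\end{proposition}

\begin{proof}
Call round $t$ \emph{costly} if $t\equiv7\pmod8$, and \emph{cheap} otherwise. Let $\ell_t(\theta)=\theta$ in costly rounds and $\ell_t(\theta)=(1-\theta)/T$ in cheap rounds. Learners with $|J|=1$ output $1$, and all others output $0$. Each learner has total loss at most $1$, so \eqref{eq:hyp} holds.

We show by induction on $t$ that $w_t(J)\le\eta_J$ for all $J\in\ACT(t)$. This is true of each learner in its first round. Whenever it holds at time $t$, the total active weight is at most $\sum_{j\ge0}\min\{1/2,2^{-j/2}\}<3$. The learner of length one has weight $1/2$, so $\hat\theta_t\ge1/6$.

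Now let $t,t+1\in J$. If $t$ is cheap, then $r_t(J)=-\hat\theta_t/T$ and $m_t\le1/T$, so the weight of $J$ is multiplied by at most $e^{-\eta_J/6}$. If $t$ is costly, it is multiplied by at most $e^{\eta_J}$. In that case $8$ divides $t+1$, so $|J|\ge16$ and $J$ contains the seven cheap rounds before $t$. Hence $w_{t+1}(J)\le w_{t-7}(J)e^{-7\eta_J/6+\eta_J}\le\eta_J$, which completes the induction.

Each of the $T/8$ costly rounds thus adds at least $1/6$ to the regret, and each cheap round subtracts at most $1/T$.
\end{proof}

The example persists if the learners must satisfy \eqref{eq:hyp} on every sequence of $1$-Lipschitz convex losses with values in $[0,1]$. Let each learner switch to projected gradient descent with step $|J|^{-1/2}$ once its total loss exceeds $1$. The computation in Corollary~\ref{cor:ml} then gives $C=3$, and on the sequence above no learner switches.

\subsection{Dependence on the Loss Scale}

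The second term of \eqref{eq:claim} does not grow with the losses, so scaling them up would eliminate the logarithm. Panigrahy and Popat \cite{pp} observed that regret $O(\sqrt{|I|})$ on all intervals is impossible. We give a direct argument for the present setting.

\begin{proposition}\label{prop:scale}
No deterministic rule that chooses $\hat\theta_t$ before seeing $\ell_t$ keeps $R^\ell(I)$ below \eqref{eq:claim} for all convex losses and all ensembles satisfying \eqref{eq:hyp} with $f=\ell$.
\end{proposition}

\begin{proof}
Take $\Theta=[0,1]$, $\lambda=40\log(T+1)$ and $\ell_t(\theta)=\lambda|\theta-y_t|$ with $y_t\in\{0,1\}$. The computation in Corollary~\ref{cor:ml}, with $g=0$, $B(\theta,\xi)=(\theta-\xi)^2/2$ and $\eta_0=1/\lambda$, supplies an ensemble with $C=\lambda$. In units of $\lambda$, the rule would have regret at most $9\sqrt{|I|}$ against every constant on every $I$.

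Let $n=324$ and play in phases. In the $i$th round of a phase, choose $y_t=0$ and end the phase if $\hat\theta_t\ge2^{i-n-1}$. Otherwise choose $y_t=1$. A phase ends within $n$ rounds, since otherwise the regret against $1$ on those rounds would exceed $n/2=9\sqrt n$. Against $0$, a completed phase of length $i$ contributes at least
\[
2^{i-n-1}-\sum_{j=1}^{i-1}2^{j-n-1}=2^{-n},
\]
and an unfinished phase contributes at least $-1$. Hence $2^{-n}\lfloor T/n\rfloor-1\le9\sqrt T$, which fails for large $T$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}

Strong adaptivity of a dyadic ensemble follows from two facts: the sum of the weights divided by their rates is conserved, and the $i$th round from the outside of an interval lies in a dyadic piece of length at least $i/4$. They give the OCELAD bound with smaller constants, for the published update in its rescaled losses and for two corrected updates in the original losses.

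The ensemble in Proposition~\ref{prop:false} is not the RICE ensemble. We have not determined whether the published update, applied to RICE in particular, has low regret in the original losses. An experimental comparison of that update with \eqref{eq:share} would also be of interest.

\end{document}
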